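\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}

\title{A Uniform Bound on the Cost of Causality in\\ Principal Component Analysis for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency-domain principal components give the best linear reduction of a stationary time series, but they depend on future observations. We bound what is lost by using only the present and the past, while keeping the number of components unchanged. For every real, second-order stationary vector series with a spectral density, the proportion of variation explained by the best $k$ causal components falls short of that explained by $k$ frequency-domain components by at most $K_k\nu^{c/k}$. Here $\nu$ is the proportion carried by the $(k+1)$th frequency-domain component, $c>0$ is an absolute constant and $K_k$ depends only on $k$. The bound involves neither the dimension nor the memory of the series. A moving average example shows that the exponent cannot exceed $1/(k+1)$, so its order in $k$ is optimal. For a generalised dynamic factor model with $k$ shocks, bounded idiosyncratic spectrum and bounded average variance, exactly $k$ causal components recover the common part at a polynomial rate in the dimension. The results concern population filters of unrestricted length, and the constants are not optimised.
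\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) is routinely applied to time series, although its classical form uses only the covariance matrix at lag zero. \cite{zhang2020} showed how serial dependence changes the sampling theory of this classical form. They ended by pointing to frequency-domain PCA \citep{priestley1974,brillinger1981} as a way of using the lagged cross covariances, and named the non-causality of its components as a major unsolved problem. That problem is the subject of this paper.

Lagged covariances can matter a great deal. If the coordinates of $\X(t)$ are $p$ successive lags of one white noise, a classical component explains the fraction $1/p$ of the variation, whereas one frequency-domain component explains all of it. More generally, frequency-domain components are optimal among all linear filters; see also \cite{hallin2018}. But the component at time $t$ generally needs data after $t$, and the reconstruction of $\X(t)$ needs components after $t$. Delaying the filters does not help an investor or a forecaster, who needs a summary of today's data today.

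Several remedies are available. \cite{pena2016} dropped the requirement that the components be filters of the data. \cite{pena2019} defined one-sided components by minimising the reconstruction error over causal filters, and proved that they recover the common part of a one-factor model with finitely many lags. For the generalised dynamic factor model of \cite{forni2000}, one-sided representations have been obtained under a finite-dimensional factor space \citep{forni2005}, under generic rational transfer functions \citep{anderson2008,forni2015}, and under pure non-determinism together with a minimum phase condition \citep{gersing2024}. These guarantees rely on a model. They leave open a basic question. If frequency-domain PCA finds that $k$ components are enough, are $k$ causal components also enough?

There is reason for doubt. Causal reduction amounts to approximating a matrix function, analytic in the unit disc, by an \emph{analytic} function of rank $k$. A small singular value on the unit circle allows a rank $k$ approximation at each frequency, but not obviously an analytic one. The set of analytic functions of rank $k$ is not convex, and perturbation arguments deteriorate as the number of lags grows.

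We answer the question affirmatively for all real stationary series with a spectral density. If the first omitted frequency-domain component carries the proportion $\nu$ of the variation, causality costs at most $K_k\nu^{c/k}$, uniformly over the dimension and the dependence structure. The omitted components may together carry most of the variation; only the largest of them has to be small. The order $1/k$ of the exponent is the best possible. We are not aware of an earlier bound that keeps the number of components fixed and is uniform in the length of the memory.

The proof uses several known ideas. We start from random linear combinations of the series, as in randomised low-rank approximation \citep{halko2011}. We compare local analytic formulae along Brownian paths, as in the probabilistic approach to the corona theorem \citep{varopoulos1980}, and we truncate by outer functions, as in \cite{bourgain1984}. The non-convex step is the choice of an inner matrix function that shares the near-zeros of a filter between the analysis and the synthesis. It is a matrix relative of the Blaschke products of \cite{marshall1976}, and we obtain it from the maximal volume principle of \cite{goreinov2001}.

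Section \ref{sec:main} states the main theorem and reduces it to an approximation lemma for analytic functions. Section \ref{sec:special} treats two special cases, one of which gives the lower bound. Section \ref{sec:construction} proves the approximation lemma, and Section \ref{sec:con} concludes. Three auxiliary proofs are in the Appendix.

\section{A bound on the cost of causality}\label{sec:main}

Let $\D$ be the open unit disc and $\T$ the unit circle. Integrals over $\T$ and the norms $\|\cdot\|_q$ use normalised Lebesgue measure. For a matrix, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\op$ is the operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, and $\tau_k=(\sum_{j>k}\sigma_j^2)^{1/2}$. We write $\mathcal H^q$ for the Hardy spaces, $P_+$ for the projection of $L^2$ onto $\mathcal H^2$, and $P_-=I-P_+$. A function $F$ is called \emph{real} if $F(\bar z)=\overline{F(z)}$, that is, if its filter coefficients are real.

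\begin{assumption}\label{ass}
The series $\X(t)$ is real, $p$-dimensional and second-order stationary, with mean zero and $\E|\X(t)|^2>0$. It has a spectral density matrix $f$, viewed as a function on $\T$ and normalised by $\E\X(t)\X(t)^T=\int f$.
\end{assumption}

This covers all linear processes with square summable coefficients. The density may be singular, discontinuous or unbounded.

Fix $1\le k<p$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $f$, and let $\Pi$ be the projection onto $k$ leading eigenvectors, chosen measurable and real. The frequency-domain reconstruction $\widetilde\X(t)$ is the output of the two-sided filter $\Pi$. It explains the proportion of variation
\[
\gamma_k=\int\sum_{j\le k}\lambda_j\Big/\int\tr f ,
\]
and no linear filter of rank $k$ explains more \citep[Chapter 9]{brillinger1981}. The first omitted component carries the proportion $\nu_k=\gamma_{k+1}-\gamma_k$.

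Let $L$ be the lag operator, and let $a$ and $b$ be real matrix polynomials of sizes $p\times k$ and $k\times p$. Then $b(L)\X(t)$ is a vector of $k$ \emph{causal components}, and $a(L)b(L)\X(t)$ reconstructs $\X(t)$ from them without delay. Define
\[
\gamma_k^+=1-\inf_{a,b}\frac{\E|\X(t)-a(L)b(L)\X(t)|^2}{\E|\X(t)|^2},
\qquad
\epsilon_k=\inf_{a,b}\frac{\E|\widetilde\X(t)-a(L)b(L)\X(t)|^2}{\E|\X(t)|^2}.
\]
The first criterion is that of \cite{pena2019}, with unrestricted lags and with the $k$ components chosen jointly. Clearly $\gamma_k^+\le\gamma_k$.

The main work lies in the following lemma, which is proved in Section \ref{sec:construction}. Throughout, $c\in(0,1]$ denotes an absolute constant, and $\lesssim$ denotes an inequality up to a factor depending only on $k$. Both may change from line to line.

\begin{lemma}\label{lem:main}
Let $H\in\mathcal H^2$ be a real $p\times p$ function with $\|H\|_2\le1$ and $\int\tau_k(H)^2\le\varepsilon$, where $0<\varepsilon\le1$. Then there are real functions $A,B\in\mathcal H^4$, of sizes $p\times k$ and $k\times p$, such that $\|H-AB\|_2^2\lesssim\varepsilon^{c/k}$.
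\end{lemma}

\begin{theorem}\label{the:main}
There are an absolute constant $c\in(0,1]$ and constants $K_k$, depending only on $k$, such that for every $p>k$ and every series satisfying Assumption \ref{ass},
\[
0\le\gamma_k-\gamma_k^+\le K_k\,\nu_k^{c/k}
\qquad\text{and}\qquad
\epsilon_k\le K_k\,\nu_k^{c/k}.
\]
\end{theorem}

\begin{proof}
The triangle inequality gives $1-\gamma_k^+\le\{(1-\gamma_k)^{1/2}+\epsilon_k^{1/2}\}^2$, and $\epsilon_k\le1$. So it suffices to bound $\epsilon_k$. The quantity $\int\tr\{(\Pi-ab)f(\Pi-ab)^*\}$ increases when $f$ is replaced by $f+sI$, and $\Pi$ can be kept unchanged. Letting $s\downarrow0$ at the end, we may assume that $f$ is bounded below. We also normalise $\int\tr f=1$. Then $f=HH^*$ with a real outer $H\in\mathcal H^2$, and the functions $bH$, with $b$ a polynomial, are dense in $\mathcal H^2$ \citep{rozanov1967}.

We first show that $\Pi H$ is nearly analytic. Put $H^\perp=(I-\Pi)H$, so that $P_-(\Pi H)=-P_-H^\perp$. Let $\mathcal S_q$ denote the Schatten classes. The projection $P_-$ is bounded on $L^2(\T;\mathcal S_4)$, independently of the dimension \citep{berkson1986,bourgain1986}. Moreover, $\Pi H$ has rank at most $k$, and $\|H^\perp\|_{\mathcal S_4}^2\le\lambda_{k+1}^{1/2}\|H\|$. H\"older's inequality therefore gives
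\[
\|P_-(\Pi H)\|_2^2=-\langle\Pi H,P_-H^\perp\rangle
\lesssim\|\Pi H\|_{L^2(\mathcal S_{4/3})}\|H^\perp\|_{L^2(\mathcal S_4)}
\le k^{1/4}\nu_k^{1/4}.
\]
Thus $P_+(\Pi H)$ satisfies the hypotheses of Lemma \ref{lem:main} with $\varepsilon\lesssim\nu_k^{1/4}$, and we obtain $\|\Pi H-AB\|_2^2\lesssim\nu_k^{c/k}$. Approximate $A$ in $\mathcal H^4$ by a real polynomial $a$, and then approximate $B$ in $\mathcal H^2$ by $bH$ with $b$ a real polynomial. Since $\E|\widetilde\X(t)-a(L)b(L)\X(t)|^2=\|\Pi H-abH\|_2^2$, the result follows.
\end{proof}

\section{Two special cases}\label{sec:special}

In a dynamic factor model the omitted components carry a fixed share of the variation in total, but each of them is small. Theorem \ref{the:main} then gives the following result, which needs no rationality, invertibility or minimum phase condition.

\begin{corollary}
Suppose that Assumption \ref{ass} holds and that $\X(t)=\boldsymbol\chi(t)+\boldsymbol\xi(t)$, where the two parts are jointly stationary with mean zero and are uncorrelated at all leads and lags. Suppose that their spectral densities satisfy $\operatorname{rank}f_\chi\le k$ and $f_\xi\le mI$ almost everywhere, and that $\E|\X(t)|^2\le vp$. Then
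\[
\inf_{a,b}\ \frac1p\,\E|\boldsymbol\chi(t)-a(L)b(L)\X(t)|^2\le 2K_k\,v^{1-c/k}\Big(\frac mp\Big)^{c/k}+\frac{4km}{p},
\]
where the infimum is over reconstructions from $k$ causal components.
\end{corollary}

\begin{proof}
We have $\lambda_{k+1}\le m$, so Theorem \ref{the:main} gives $\epsilon_k\E|\X(t)|^2\le K_k(vp)^{1-c/k}m^{c/k}$. Also $\tr(\Pi f)\ge\tr f_\chi$, and hence $\tr\{(I-\Pi)f_\chi\}\le\tr(\Pi f_\xi)\le km$. Therefore $\E|\widetilde\X(t)-\boldsymbol\chi(t)|^2\le2km$, and the triangle inequality completes the proof.
\end{proof}

The second case shows that the exponent must decrease like $1/k$, even for a single lag.

\begin{theorem}\label{the:lower}
For each $k$ there is a family of vector moving averages of order one, in dimension $k+1$, along which $0<\nu_k\to0$ and $\gamma_k-\gamma_k^+\ge(2k)^{-1}\nu_k^{1/(k+1)}$.
\end{theorem}

\begin{proof}
Let $\X(t)=\rho\,\mathbf e(t)+N\mathbf e(t-1)$, where $\mathbf e(t)$ is white noise with identity covariance and $N$ has ones on the subdiagonal and zeros elsewhere. The transfer function $H(z)=\rho I+zN$ has determinant $\rho^{k+1}$, and $\sigma_k(H)\ge1-\rho$ on $\T$. Hence $0<\lambda_{k+1}\le\rho^{2k+2}(1-\rho)^{-2k}$. On the other hand, $a(0)b(0)$ is singular, so
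\[
\|H-abH\|_2^2\ge\|\rho I-\rho\,a(0)b(0)\|^2\ge\rho^2 .
\]
The total variance is $k+(k+1)\rho^2$. The assertion follows for all small $\rho>0$.
\end{proof}

Thus the best exponent in the first bound of Theorem \ref{the:main} lies between $c/k$ and $1/(k+1)$. In particular, the cost of causality is not bounded by a multiple of the frequency-domain error.

\section{Construction of the causal components}\label{sec:construction}

We start from $k$ random portfolios $B=SH$. At a typical point of the disc, $H$ can be recovered from $B$ by a matrix of moderate size. There are two obstacles to doing so analytically. First, $B$ has accidental near-zeros that $H$ does not have. We locate these with a second random matrix and divide them out. Secondly, near points where $\sigma_k(H)$ is small, the recovering matrix has to jump. We move part of the corresponding near-zeros of $B$ into the recovering matrix, which makes the jumps harmless.

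\subsection{Analytic tools}

Let $z_s$ be planar Brownian motion, started at an arbitrary $z_0\in\D$ and stopped at its exit time $T$ from $\D$. All bounds below are uniform in $z_0$. For a matrix function $F$ on $\T$, put
\[
d_{z_0}(F)^2=\inf_{G\in\mathcal H^2}\E\|F(z_T)-G(z_T)\|^2 .
\]
Our functions will depend on random matrices that are independent of the Brownian motion. In that case $d_{z_0}(F)$ is computed with those matrices fixed, and other expectations are over all sources of randomness.

The first tool is known. It combines the reproducing kernel thesis for Hankel operators \citep{bonsall1984,treil2015} with the theorem of Nehari and \cite{page1970}, for symbols with values in a Hilbert space. Equivalently, it is the Hilbert space form of Fefferman's duality theorem. The Hilbert space here is that of square integrable random matrices.

\begin{lemma}\label{lem:nehari}
Let $F$ be a random matrix function with $\sup_\T\E\|F\|^2<\infty$, and suppose that $\E d_{z_0}(F)^2\le\beta$ for all $z_0\in\D$. Then there is a random analytic $G$ with $\E\|F-G\|^2\lesssim\beta$ almost everywhere on $\T$. In particular, $\E\|P_-(gF)\|_2^2\lesssim\beta\|g\|_2^2$ for every non-random scalar $g\in\mathcal H^2$.
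\end{lemma}

By a \emph{holomorphic martingale} we mean a variable $N=N_0+\int_0^T\varphi_s\,dz_s$, where $N_0$ is constant and $\varphi$ is predictable and bounded once the random matrices are fixed. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:transfer}
Suppose that $\E\|F(z_T)\|^4\lesssim1$. Let $N$ be a holomorphic martingale, and put $u=\E\log(1+\|F(z_T)-N\|)$. Then $\E d_{z_0}(F)^2\lesssim u^{1/2}+u$.
\end{lemma}

Let $G$ be a matrix polynomial of full column rank on $\overline\D$, and put $Q=G(G^*G)^{-1/2}$. Set $s_0=0$. Let $s_{i+1}$ be the first time after $s_i$ at which $|\det Q(z_{s_i})^*Q(z_s)|=0.99$, or $T$ if there is no such time. We call the intervals $[s_i,s_{i+1}]$ the \emph{steps} of $G$. On a step, all singular values of $Q(z_{s_i})^*Q(z_s)$ lie in $[0.99,1]$.

\begin{lemma}\label{lem:steps}
Let $n$ be the number of steps of $G$, and let $\psi=\log\det G^*G$.
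\begin{enumerate}[(a)]
\item $\E n\le1+50\{\E\psi(z_T)-\psi(z_0)\}$.
\item Suppose that $G$ consists of a block $G_1$ above a square block $G_2$, and put $\alpha=\inf_{x\neq0}|G_1x|/|G_2x|$. Then $\alpha(z_s)$ passes from $1$ to $2$ at most $n-1$ times.
\end{enumerate}
\end{lemma}

\subsection{A divisor of maximal volume}

A square analytic function is \emph{inner} if it is bounded and its boundary values are unitary. The next lemma produces an inner function that approximately divides $\Psi$, and yet is small at every point and in every direction in which $\Psi$ is very small.

\begin{lemma}\label{lem:divisor}
Let $\Psi$ be a real rational $k\times p$ function, analytic on $\overline\D$, with $\Psi\Psi^*=I$ on $\T$. For $0<\rho<1/2$ there is a real rational inner $k\times k$ function $U$ such that
\begin{enumerate}[(a)]
\item $\|JU(z)\|\lesssim\rho^{1/16}\|J\|+\rho^{-1}\|J\Psi(z)\|$ for all $z\in\D$ and all matrices $J$ with $k$ columns;
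\item $d_{z_0}(U^*\Psi)^2\lesssim\rho^c$ for all $z_0\in\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$ and $y=\rho^{1/4}$. A \emph{node} is a pair $x=(\zeta,v)$, with $\zeta\in\D$ and $v$ a unit row vector, of one of the following two kinds.
\begin{itemize}
\item A real node has $\zeta$ and $v$ real and $|v\Psi(\zeta)|\le\rho_x:=\rho^{1/8}$.
\item A complex node has $|b_\zeta(\bar\zeta)|\ge y$ and $|v\Psi(\zeta)|\le\rho_x:=\rho$.
\end{itemize}
Let $q_x\in\mathcal H^2$ be the unit vector representing the functional $g\mapsto(1-|\zeta|^2)^{1/2}vg(\zeta)$. For a finite list $\mathcal A$ of nodes, define
\[
V(\mathcal A)=\det(\langle q_x,q_{x'}\rangle)_{x,x'\in\mathcal A}\Big/\prod_{x\in\mathcal A}\rho_x,
\qquad V(\emptyset)=1 .
\]
The nodes form a compact set, with $|\zeta|\le r$ for some $r<1$, because $\sigma_k(\Psi)\to1$ at $\T$. Every $q_x$ is within $r^j$ of the $kj$-dimensional space of polynomials of degree less than $j$. So for $n$ nodes, the $(kj+1)$th eigenvalue of the Gram matrix is at most $nr^{2j}$, and $V\to0$ uniformly as $n\to\infty$. Hence there is a list $\mathcal A$ that maximises $V$ among the lists closed under complex conjugation.

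For any list $\mathcal B$, the orthogonal complement of $\{q_x:x\in\mathcal B\}$ is shift invariant. It therefore equals $U_{\mathcal B}\mathcal H^2$ for a rational inner $U_{\mathcal B}$, which can be taken real if $\mathcal B$ is closed under conjugation. The distance of $q_x$ from the span of $\mathcal B$ is $|vU_{\mathcal B}(\zeta)|$. If this is not zero, then up to a constant unitary factor on the right,
\begin{equation}\label{eq:potapov}
U_{\mathcal B\cup x}=U_{\mathcal B}(I-ww^*+b_\zeta ww^*),\qquad
w=U_{\mathcal B}(\zeta)^*v^*/|vU_{\mathcal B}(\zeta)| .
\end{equation}
So adding a real node multiplies the Gram determinant by $|vU_{\mathcal B}(\zeta)|^2$. Adding a conjugate pair to a list closed under conjugation multiplies it by a factor between $y^2|vU_{\mathcal B}(\zeta)|^4$ and $|vU_{\mathcal B}(\zeta)|^4$.

Take $U=U_{\mathcal A}$. Since adding nodes cannot increase $V$,
\begin{equation}\label{eq:add}
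|vU(\zeta)|\le\rho^{1/16}\ \text{ for every real node},\qquad
|vU(\zeta)|\le\rho^{3/8}\ \text{ for every complex node}.
\end{equation}
For $x\in\mathcal A$, put $\ell_x=|vU_{\mathcal A\setminus x}(\zeta)|$. Removing nodes cannot increase $V$ either. Thus $\ell_x\ge\rho^{1/16}$ for a real node. For a complex node, $\ell_x\ge y|vU_{\mathcal A\setminus\{x,\bar x\}}(\zeta)|\ge y\rho^{1/2}$. In both cases,
\begin{equation}\label{eq:remove}
\ell_x\ge\rho^{3/4},\qquad |v\Psi(\zeta)|/\ell_x\le\rho^{1/16}.
\end{equation}

For (a), it is enough to consider a unit row $J=v$. If $|v\Psi(z)|>\rho$, the bound follows from $\|U\|_\op\le1$. Otherwise, if $|b_z(\bar z)|\ge y$, it follows from (\ref{eq:add}). In the remaining case there is a real $\zeta$ with $|b_z(\zeta)|\le y$. By Schwarz's lemma, $\Psi$ and $U$ change by at most $2y$ in operator norm between $z$ and $\zeta$. As $\Psi(\zeta)$ is real, each $v'\in\{\operatorname{Re}v,\operatorname{Im}v\}$ satisfies $|v'\Psi(\zeta)|\le3y$. So either $|v'|\le3\rho^{1/8}$, or $(\zeta,v'/|v'|)$ is a real node. Now (\ref{eq:add}) gives (a).

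For (b), we may take $z_0=0$, because (\ref{eq:remove}) is invariant under automorphisms of the disc. By (\ref{eq:potapov}), the system biorthogonal to $\{q_x\}$ consists of the functions
\[
\ell_x^{-1}U_{\mathcal A\setminus x}(z)\,w_x\,(1-|\zeta|^2)^{1/2}/(1-\bar\zeta z),
\]
with unit vectors $w_x$. Expanding $g\in\mathcal H^2$ modulo $U\mathcal H^2$ in this system gives, with possibly different unit vectors $w_x$,
\begin{equation}\label{eq:partial}
P_-(U^{-1}g)(z)=\sum_{x\in\mathcal A}\frac{1-|\zeta|^2}{z-\zeta}\,\frac{w_x\,vg(\zeta)}{\ell_x}.
\end{equation}
Let $m=\sum_{x\in\mathcal A}(1-|\zeta|^2)$. Apply (\ref{eq:partial}) to constant functions, noting that $P_+U^{-1}=U(0)^*$, and average over the disc $|z|\le1/2$. By (\ref{eq:remove}), some point of this disc has $\|U^{-1}(z)\|_\op\lesssim1+m\rho^{-3/4}$. At the same point, $|\det U(z)|=\prod|b_\zeta(z)|\le e^{-m/6}$. Hence $e^{m/(6k)}\lesssim1+m\rho^{-3/4}$, and so $m\lesssim\log(1/\rho)$.

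Finally, $1/(z-\zeta)$ differs by an analytic function from $(1-|\zeta|^2)/\{(z-\zeta)(1-\bar\zeta z)\}$, whose $L^1$ norm is one. By (\ref{eq:remove}) and (\ref{eq:partial}), $U^*\Psi$ is within $m\rho^{1/16}$ in $L^1$ of a rational function analytic on $\overline\D$. Lemma \ref{lem:transfer} gives (b).
\end{proof}

\subsection{Random portfolios}

Let $\delta>0$ be small in terms of $k$, and put
\[
\eta=\delta^{144},\qquad\Lambda=\delta^{-1/200}.
\]
We call a quantity \emph{negligible} if it is $\lesssim\delta^c$. In this subsection and the next, $H$ is a real $p\times p$ polynomial with
\begin{equation}\label{eq:hyp}
\|H(z)\|\le1,\qquad\tau_k(H(z))\le\eta\qquad\text{for all }z\in\overline\D .
\end{equation}
Let $S$ and $R$ be independent matrices of sizes $k\times p$ and $p\times k$, with independent real standard normal entries. Put
\[
B=SH,\qquad C=HR,\qquad D=SHR .
\]

We use a standard small ball bound; compare \cite{sankar2006}. Let $j\le k$, let $S'$ be a $j\times p$ real standard normal matrix, let $Q$ be a fixed complex $p\times j$ matrix with $Q^*Q=I$, and let $M$ be fixed. Then
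\begin{equation}\label{eq:ball}
\Prob\{\sigma_j(S'Q+M)\le t\}\lesssim t .
\end{equation}
Indeed, given the other rows, the distance of row $i$ from their span is at least $|S'_iQw+\text{constant}|$ for a unit vector $w$. The real or the imaginary part of $Qw$ has length at least $2^{-1/2}$. Finally, the sum of the inverse squared distances is $\|(S'Q+M)^{-1}\|^2$.

The error of recovering $H$ from $B$ at a point is measured by
\[
r(z)^2=\min_A\{\|H(z)-AB(z)\|^2+\delta^2\|A\|^2\}=\delta^2\tr\{H(B^*B+\delta^2I)^{-1}H^*\}\le1 .
\]
Fix $z$, and let $Q$ be a fixed $p\times k$ matrix with $Q^*Q=I$ and $\|(I-QQ^*)H(z)\|\le\delta$. For $A=Q(SQ)^{-1}$ we have $H-AB=(I-AS)(I-QQ^*)H$. So (\ref{eq:ball}) and Markov's inequality give
\begin{equation}\label{eq:point}
\Prob\{\|H(z)-AB(z)\|+\delta\|A\|>\Lambda\delta/2\}\lesssim\Lambda^{-1/2}.
\end{equation}
Taking for $Q$ the leading left singular vectors of $H(z)$, we get the same bound for $\Prob\{r(z)>\Lambda\delta/2\}$.

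We also need two bounds along the whole Brownian path. Define
\[
W_S=1+\sup_{s\le T}\|B(H^*H+\eta^2I)^{-1/2}\|(z_s),\qquad
W_R=1+\sup_{s\le T}\|(HH^*+\eta^2I)^{-1/2}C\|(z_s).
\]

\begin{lemma}\label{lem:path}
Assume (\ref{eq:hyp}), and put $\kappa=\delta\Lambda^{1/2}$.
\begin{enumerate}[(a)]
\item $\E W_S^2+\E W_R^2\lesssim\log(1/\delta)$.
\item The probability that $\sigma_k(H(z_s))\le\kappa$ and $r(z_s)>\Lambda\delta/2$ hold together at some time $s\le T$ is negligible.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The reason for (b) is that $k$ portfolios are then observing only $k-1$ significant directions, so that failure requires two independent coincidences.

Let $\Pi_C$ be the projection onto the range of $C$. At any point of the path,
\begin{equation}\label{eq:range}
\sigma_k(C)\ge\delta/4\quad\Longrightarrow\quad\|(I-\Pi_C)H\|\lesssim W_R\,\eta/\delta .
\end{equation}
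To see this, let $\Pi_H$ project onto $k$ leading left singular vectors of $H$. Then $\|(I-\Pi_H)C\|\le\sqrt2\,\eta W_R$. The two projections have equal rank, so
\[
\|(I-\Pi_C)\Pi_H\|_\op=\|(I-\Pi_H)\Pi_C\|_\op\le\sqrt2\,\eta W_R/\sigma_k(C),
\]
and (\ref{eq:range}) follows from (\ref{eq:hyp}).

\subsection{The analysis and synthesis filters}

\begin{proposition}\label{prop}
Assume (\ref{eq:hyp}), and suppose that $\det D$ almost surely has no zero on $\T$. Then there are random real functions $F_1$ and $F_2$ on $\T$, of sizes $p\times k$ and $k\times p$, with $\|F_1\|\le1$ and $\|F_2\|\le\sqrt k$, for which
\[
\sup_{z\in\T}\E\|H(z)-F_1(z)F_2(z)\|^2,\qquad
\sup_{z_0\in\D}\E d_{z_0}(F_1)^2,\qquad
\sup_{z_0\in\D}\E d_{z_0}(F_2)^2
\]
are all negligible.
\end{proposition}

\begin{proof}
All choices below can be made measurably in $(S,R)$, by the usual selection theorem.

\medskip\noindent\emph{Step 1: removing the accidental zeros.}
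Let $\mathcal Z$ be the finite set of zeros of $\det D$ in $\D$ at which $\sigma_k(C)\ge\delta$. Consider the column functions $g\in\mathcal H^2$ for which $D^{-1}g$ is analytic near $\mathcal Z$. They form a subspace of finite codimension that is invariant under the shift and under $g(z)\mapsto\overline{g(\bar z)}$. This subspace is $U_0\mathcal H^2$, where $U_0$ is real, rational, inner and invertible on $\overline\D\setminus\mathcal Z$. The function $D_1=U_0^{-1}D$ is analytic, and $D^{-1}U_0$ is analytic near $\mathcal Z$. We claim that
\begin{equation}\label{eq:step1}
\E d_{z_0}(U_0^{-1}B)^2\lesssim\delta^4 .
\end{equation}

Cut the Brownian path each time $C$ has moved by $\delta/4$ in norm from its value at the previous cut. Since $C(z_s)$ is a martingale given $R$, the number $n$ of pieces has $\E n\lesssim\delta^{-2}$. We attach an analytic function $\Phi$ to each piece.

If the piece starts with $\sigma_k(C)<\delta/2$, it stays in $\{\sigma_k(C)\le3\delta/4\}$, which avoids $\mathcal Z$. We then take $\Phi=U_0^{-1}B$.

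Otherwise, let the columns of $Q$ be an orthonormal basis of the range of $C$ at the start of the piece. On the piece, $\sigma_k(Q^*C)\ge\delta/4$, and $P=C(Q^*C)^{-1}Q^*$ is a projection onto the range of $C$ with $\|I-P\|_\op\le2$. We take $\Phi=D_1(Q^*C)^{-1}Q^*H$. Then
\[
U_0^{-1}B-\Phi=D_1D^{-1}S(I-P)H,\qquad\|(I-P)H\|\lesssim W_R\,\eta/\delta,
\]
where the bound follows from (\ref{eq:range}).

Let $N$ be $(U_0^{-1}B)(z_0)$ plus the sum of the increments of $\Phi(z_s)$ over all pieces. It is a holomorphic martingale, and
\[
\|(U_0^{-1}B)(z_T)-N\|\le D^\sharp\,\Sigma,\qquad D^\sharp=\sup_s\|D_1(z_s)\|,
\]
where $\Sigma$ is the sum of $\|D^{-1}\|_\op\|S(I-P)H\|$ over the end points of the pieces of the second kind. These points do not depend on $S$. At each of them $\|D^{-1}\|_\op\le(4/\delta)\|(SQ')^{-1}\|_\op$, where $Q'$ is an orthonormal basis of the range of $C$. So (\ref{eq:ball}) and the Cauchy--Schwarz inequality give
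\[
\E(\Sigma^{1/4}\mid R,\text{path})\lesssim n\,(W_R\,\eta/\delta^2)^{1/4}.
\]
By Lemma \ref{lem:path}(a), it follows that $\E\Sigma^{1/8}\lesssim\eta^{1/8}\delta^{-2}$. Doob's inequality gives $\E(D^\sharp)^2\lesssim1$, since $\|D_1\|=\|D\|$ on $\T$. Therefore
\[
\E\log(1+D^\sharp\Sigma)\lesssim\E(D^\sharp\Sigma)^{1/16}\lesssim\eta^{1/16}\delta^{-1}=\delta^8,
\]
and Lemma \ref{lem:transfer} gives (\ref{eq:step1}).

Apply Lemma \ref{lem:nehari} to $U_0^{-1}B$. This function is continuous on $\T$ in mean square. So we may replace its analytic approximant by a Fej\'er mean of high order, and then by the part with real coefficients. We obtain a random real polynomial $B_1$ such that the analytic function $\Delta=B-U_0B_1$ satisfies
\begin{equation}\label{eq:Delta}
\sup_\T\E\|\Delta\|^2\lesssim\delta^4 .
\end{equation}

\medskip\noindent\emph{Step 2: defining the filters.}
By inner--outer factorisation, $B_1=O\Psi$, where $O$ and $\Psi$ are real, rational and analytic on $\overline\D$, and $\Psi\Psi^*=I$ on $\T$. If $B_1$ has rank less than $k$, then $\Psi$ has fewer than $k$ rows, and we pad the final filters with zeros. Take $U$ from Lemma \ref{lem:divisor} with $\rho=\delta^{1/2}$. On $\T$, put
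\[
F_1=H\Psi^*U,\qquad F_2=U^*\Psi .
\]
The norm bounds are clear, and $d_{z_0}(F_2)^2$ is negligible by Lemma \ref{lem:divisor}(b). For $z\in\T$ and any matrix $A$,
\[
\|H-F_1F_2\|=\|H-H\Psi^*\Psi\|\le\min\{1,\ \|H-AB\|+\|A\|\|\Delta\|\}.
\]
By (\ref{eq:point}) and (\ref{eq:Delta}), the mean square of this is negligible, uniformly in $z$. It remains to treat $d_{z_0}(F_1)$.

\medskip\noindent\emph{Step 3: recovering $H$ along the path.}
We define a piecewise analytic recovering matrix $A_s$, using two regimes. The \emph{regular} regime lasts until $\sigma_k(C(z_s))$ falls to $\delta$. The \emph{degenerate} regime lasts until it rises to $2\delta$. We start in the regular regime if $\sigma_k(C(z_0))>\delta$, and in the degenerate one otherwise. The regimes depend only on $R$ and the path. By Lemma \ref{lem:steps}, applied to $C$ stacked above $\delta I$, the expected number of regime changes is $\lesssim\log(1/\delta)$.

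In the regular regime, take $A_s=(CD^{-1})(z_s)$. By Step 1, the product $CD^{-1}U_0$ is analytic near the compact set $\{z\in\overline\D:\sigma_k(C(z))\ge\delta\}$.

For the degenerate regime, consider the steps $[s_i,s_{i+1}]$ of $B^T$ stacked above $\delta I$. They depend only on $S$ and the path, and their expected number is $\lesssim\log(1/\delta)$. Within the $i$th step, take
\[
A_s=H(z_s)B(z_{s_i})^*\{B(z_s)B(z_{s_i})^*+\delta^2I\}^{-1},
\]
which is analytic in $z_s$. Write $\widetilde B=(B,\delta I)$ and $\widetilde H=(H,0)$. Then $\widetilde H-A_s\widetilde B=\widetilde H(I-P)$, where
\[
P=\widetilde B(z_{s_i})^*\{\widetilde B\widetilde B(z_{s_i})^*\}^{-1}\widetilde B
\]
is a projection with $\widetilde B(I-P)=0$ and $\|I-P\|_\op\le1/0.99$. Subtracting any multiple of $\widetilde B$ from $\widetilde H$ leaves $\widetilde H(I-P)$ unchanged. Hence
\begin{equation}\label{eq:chart}
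\|H-A_sB\|+\delta\|A_s\|\le2r(z_s).
\end{equation}

The matrix $A_s$ \emph{switches} at the regime changes, and at those $s_i$ that fall in the degenerate regime. We claim that, outside an event of negligible probability, the values of $A_s$ on both sides of every switch, and its value at $T$, satisfy
\begin{equation}\label{eq:good}
\|H-AB\|+\delta\|A\|\le\Lambda\delta .
\end{equation}
There are three cases.
\begin{enumerate}[(i)]
\item The regime changes and the time $T$ do not depend on $S$. Condition on $R$ and the path, and apply (\ref{eq:point}). For the degenerate formula we use (\ref{eq:chart}). The regular formula equals $Q(SQ)^{-1}$, with $Q$ an orthonormal basis of the range of $C$; by (\ref{eq:range}), this $Q$ is admissible in (\ref{eq:point}) unless $W_R>1/\delta$. The total probability of failure is $\lesssim\Lambda^{-1/2}\log(1/\delta)$.
\item Consider the times $s_i$ with $\sigma_k(H(z_{s_i}))>\kappa$. They do not depend on $R$. Such a time can be in the degenerate regime only if $\sigma_k(HR)\le2\delta$ there. By (\ref{eq:ball}), this has conditional probability $\lesssim\delta/\kappa=\Lambda^{-1/2}$. So with probability $1-O\{\Lambda^{-1/2}\log(1/\delta)\}$, none of these times is a switch.
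\item At the times $s_i$ with $\sigma_k(H(z_{s_i}))\le\kappa$, we use Lemma \ref{lem:path}(b) and (\ref{eq:chart}).
\end{enumerate}
This proves the claim. On $\T$ we have $\|O\|=\|B_1\|$, so Doob's inequality and (\ref{eq:Delta}) give $\E\sup_s\|O(z_s)\|^2\lesssim1$ and $\E\sup_s\|\Delta(z_s)\|^2\lesssim\delta^4$. We may therefore enlarge the exceptional event, keeping its probability negligible, so that outside it there are at most $\Lambda$ switches, $\|O(z_s)\|\le\Lambda$ and $\|\Delta(z_s)\|\le\delta$ for all $s$.

\medskip\noindent\emph{Step 4: the jumps are small.}
The process $A_s\,(U_0OU)(z_s)$ is an analytic function of $z_s$ between switches, with derivative bounded for fixed $(S,R)$. Its value at $T$ is thus a holomorphic martingale $N$ plus the sum of its jumps. A jump at the point $z$ equals $JU(z)$, where $J=(A^+-A^-)U_0(z)O(z)$ and $A^\pm$ are the two values of $A_s$. Outside the exceptional event, (\ref{eq:good}) gives
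\[
\|J\|\le2\Lambda^2,\qquad
\|J\Psi(z)\|=\|(A^+-A^-)\{B(z)-\Delta(z)\}\|\le4\Lambda\delta .
\]
Lemma \ref{lem:divisor}(a) now yields $\|JU(z)\|\lesssim\Lambda^2\delta^{1/32}$. At time $T$ we have $O=B_1\Psi^*$, and so
\[
\|F_1-A_TU_0OU\|=\|\{H-A_T(B-\Delta)\}\Psi^*U\|\le2\Lambda\delta .
\]
Thus $\xi=\|F_1(z_T)-N\|\lesssim\Lambda^3\delta^{1/32}$ outside the exceptional event, and this is negligible.

A crude bound suffices on the exceptional event. Degenerate values of $A_s$ have norm at most $2/\delta$, by (\ref{eq:chart}). Regular values occur in $\xi$ only at times that do not depend on $S$, and there $\E(\|A_s\|^{1/2}\mid R,\text{path})\lesssim1$ by (\ref{eq:ball}). Together with the bounds on the number of switches and on $O$, this gives $\E\xi^{1/4}\lesssim1/\delta$. Hence $\E\log^2(1+\xi)\lesssim\log^2(1/\delta)$. By the Cauchy--Schwarz inequality, $\E\log(1+\xi)$ is negligible. Lemma \ref{lem:transfer} completes the proof.
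\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

We may assume that $H\ne0$, and that $\varepsilon$ is small in terms of $k$. Let $h$ be a real scalar outer function with
\[
|h|=\max\{\|H\|,\ \varepsilon^{-1/2}\tau_k(H)\}\quad\text{on }\T .
\]
Then $\|h\|_2^2\le2$. The function $H_1=H/h$ is bounded and analytic, with $\|H_1\|\le1$ and $\tau_k(H_1)^2\le\varepsilon$ on $\T$.

Let $e_j$ be the $j$th elementary symmetric function of the squared singular values of $H_1$. Expanding the products shows that
\[
\tau_k^{2k+2}\le(k+1)!\,e_{k+1},\qquad e_{k+1}\le\tau_k^2\,e_k\le\tau_k^2/k! .
\]
Now $e_{k+1}$ is the sum of the squared moduli of the minors of order $k+1$, so it obeys the maximum principle. Therefore $\tau_k(H_1)\le2\varepsilon^{1/(2k+2)}$ throughout $\D$.

Put $\eta=3\varepsilon^{1/(2k+2)}$ and $\delta=\eta^{1/144}$. Dilate $H_1$, truncate its Taylor series, add a small multiple of the identity and rescale. This gives a real polynomial $H_2$ that satisfies (\ref{eq:hyp}), has $\det H_2\not\equiv0$, and makes $\|h(H_1-H_2)\|_2$ as small as we wish. Almost surely, $\det(SH_2R)$ has finitely many zeros. By Fubini's theorem, one more dilation, arbitrarily close to the identity, ensures that almost surely none of them is on $\T$.

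Apply Proposition \ref{prop} to $H_2$, and let $g=h^{1/2}\in\mathcal H^4$. For $j=1,2$, consider the operator
\[
\phi\mapsto P_-\{(P_+\phi)F_j\}
\]
from scalar functions on $\T$ to random matrix functions on $\T$. By Lemma \ref{lem:nehari}, its norm from $L^2$ to $L^2$ is negligible. Its norm from $L^8$ to $L^8$ is $\lesssim1$, because $F_j$ is bounded and M.~Riesz's theorem holds for functions with values in a Hilbert space. By Riesz--Thorin interpolation, its norm from $L^4$ to $L^4$ is negligible. In particular, $\E\|P_-(gF_j)\|_4^4$ is negligible.

Take $A=P_+(gF_1)$ and $B=P_+(gF_2)$, which are real and in $\mathcal H^4$. Then
\[
hH_2-AB=h(H_2-F_1F_2)+P_-(gF_1)\,gF_2+A\,P_-(gF_2).
\]
The first term has negligible mean square norm, because the first bound in Proposition \ref{prop} is uniform on $\T$. So do the other two, by H\"older's inequality. Hence some realisation of $(S,R)$ satisfies $\|H-AB\|_2^2\lesssim\delta^c$. Since $\delta^{144}=3\varepsilon^{1/(2k+2)}$, the lemma follows. \hfill$\square$

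\section{Conclusion}\label{sec:con}

When the scree plot of a frequency-domain PCA drops to a small value after $k$ components, the same number of causal components explains nearly the same proportion of variation. This holds for every real stationary series with a spectral density, uniformly in its dimension and its memory. The loss is at most a power of the first omitted proportion, and the best such power is of order $1/k$.

Some cautions are in order. The constant $c$ produced by the proof is very small and $K_k$ has not been computed, so Theorem \ref{the:main} gives a rate and not a usable numerical bound. The exact best exponent remains undetermined. We have not bounded the number of lags in the filters, and the components need not be uncorrelated or nested in $k$. Finally, the filters depend on the population spectral density. Estimating them, and developing inference for their loadings along the lines of \cite{zhang2020}, are separate problems.

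\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:transfer}}

Fix the random matrices, and put $\xi=\|F(z_T)-N\|$. By It\^o's representation theorem, $\log(1+\xi)$ is the real part of
\[
\E\log(1+\xi)+\int_0^T\varphi_s\,dz_s
\]
for a square integrable predictable $\varphi$. Let $m$ be the exponential of minus this variable. Then $m$ is a constant plus a stochastic integral with respect to $dz_s$, and $|m|=1/(1+\xi)$. Also $\E m=\exp\{-\E\log(1+\xi)\}$. Hence
\[
\E|1-m|^2\le2(1-\E m)\le2\E\log(1+\xi).
\]

Since $z_s$ has zero complex quadratic variation, $\E\{mN\,g(z_T)\}=0$ for every bounded analytic $g$ with $g(z_0)=0$. By duality,
\[
d_{z_0}(F)^2\le\E\|F(z_T)-mN\|^2\le2\E\{|1-m|^2\|F(z_T)\|^2\}+2\E\{\xi^2/(1+\xi)^2\}.
\]
Now average over the random matrices. The last term is at most $2u$. The one before it is $\lesssim u^{1/2}$, by the Cauchy--Schwarz inequality and $|1-m|\le2$. \hfill$\square$

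\subsection{Proof of Lemma \ref{lem:steps}}

On the $i$th step,
\[
2\log|\det G(z_{s_i})^*G(z_s)|=\psi(z_{s_i})+\psi(z_s)+2\log|\det Q(z_{s_i})^*Q(z_s)| .
\]
The left side is a bounded martingale on the step, because the determinant is analytic in $z_s$ and stays away from zero. Its initial value is $2\psi(z_{s_i})$. Therefore
\[
\E\{\psi(z_{s_{i+1}})-\psi(z_{s_i})\}\ge2\log(1/0.99)\,\Prob(s_{i+1}<T).
\]
Summing over $i$ gives (a).

For (b), $\arctan\alpha$ is the smallest angle between the range of $G$ and the subspace of vectors whose upper block is zero. Within one step it varies by at most $2\arccos0.99<\arctan2-\pi/4$. So each passage from $1$ to $2$ contains one of the times $s_i$ in its interior. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:path}}

\noindent(a) Let $G$ be $H$ stacked above $\eta I$. By (\ref{eq:hyp}), $\log\det(G^*G/\eta^2)$ lies between $0$ and $k\log(1+\eta^{-2})+1$. So the expected number of steps of $G$ is $\lesssim\log(1/\delta)$. On the $i$th step, the function
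\[
M_i=H\{Q(z_{s_i})^*G\}^{-1}=H(H^*H+\eta^2I)^{-1/2}\{Q(z_{s_i})^*Q\}^{-1}
\]
is analytic. It satisfies $\|M_i\|^2\le2(k+1)$ and $\|B(H^*H+\eta^2I)^{-1/2}\|\le\|SM_i\|$. The steps do not depend on $S$. By Doob's inequality, given that the step occurs, the supremum of $\|SM_i\|^2$ over it has expectation at most $8k(k+1)$. Summing over the steps bounds $\E W_S^2$. Transposition gives the bound for $W_R$.

\medskip\noindent(b) If $k=1$, then $r\le\|H\|\le\kappa+\eta$ at the points in question, and the event is empty for small $\delta$. Let $k\ge2$. By (a), it suffices to bound the probability of the event $\mathcal E$ that such a time exists and $W_S\le\Lambda^{1/4}$.

We first reduce the problem to dimension $k+1$. Introduce further independent real standard normal matrices: a row $S_0$ of length $p$, a $p\times(k-1)$ matrix $R_0$, and a $(k+1)\times(k-1)$ matrix $\Gamma$. Put
\[
G(z)=\begin{pmatrix}S\\S_0\end{pmatrix}H(z)R_0+\kappa\Gamma .
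\]
Condition on $S$ and the path, suppose that $\mathcal E$ occurs, and work at a point where the two inequalities hold. The matrix $\delta H(B^*B+\delta^2I)^{-1/2}$ has norm $r$ and has $\tau_k\le\eta$. Its operator norm is therefore $\gtrsim\Lambda\delta$. So there is a vector $x$ with
\[
|Hx|=1,\qquad|Bx|\lesssim\Lambda^{-1},\qquad|x|\lesssim(\Lambda\delta)^{-1}.
\]
Let $V$ contain $k-1$ leading right singular vectors of $H$. Then $\|H(I-VV^*)\|\le2\kappa$ and $\|B(I-VV^*)\|\le2\kappa W_S$. By (\ref{eq:ball}) and Markov's inequality, with conditional probability at least $1/2$,
\[
\|(V^*R_0)^{-1}\|+\|\Gamma\|\lesssim1,\qquad
\|H(I-VV^*)R_0\|\lesssim\kappa,\qquad
\|B(I-VV^*)R_0\|\lesssim\kappa W_S .
\]
Put $w=(V^*R_0)^{-1}V^*x$, so that $R_0w-x=(I-VV^*)(R_0w-x)$. As $\kappa/(\Lambda\delta)=\Lambda^{-1/2}$, we obtain
\[
|HR_0w|\ge1/2,\qquad|BR_0w|\lesssim\Lambda^{-1/4},\qquad|\kappa\Gamma w|\lesssim\Lambda^{-1/2}.
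\]
With further conditional probability at least $1/2$, we have $|S_0HR_0w|\gtrsim1$. The last coordinate vector of $\mathbb R^{k+1}$ is then at distance $\lesssim\Lambda^{-1/4}$ from the range of $G$.

The law of the polynomial $G$ is invariant under orthogonal transformations on the left. So we may replace that coordinate vector by $u/|u|$, where $u$ is an independent standard normal vector in $\mathbb R^{k+1}$. Discarding the event $|u|>\Lambda^{1/8}$, we find that it suffices to bound the probability that
\begin{equation}\label{eq:near}
\dist\{u,\range G(z_s)\}\lesssim\Lambda^{-1/8}\quad\text{for some }s\le T .
\end{equation}

Almost surely, the maximal minors of $G$ do not vanish along the path. At a time where (\ref{eq:near}) holds, choose the set $I$ of $k-1$ rows that maximises $|\det G_I|$, and label the two remaining rows $1$ and $2$. By Cramer's rule, the entries of $G_iG_I^{-1}$ have modulus at most one. Put $\phi_i=G_iG_I^{-1}u_I$. Then
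\begin{equation}\label{eq:two}
|\phi_1(z_s)-u_1|\le t\quad\text{and}\quad|\phi_2(z_s)-u_2|\le t,
\end{equation}
where $t$ is a multiple of $\Lambda^{-1/8}$ depending only on $k$. The number of choices of $I$ depends only on $k$, so we fix one.

Say that index $i$ \emph{enters} at the first time when $|\phi_i(z_s)-u_i|\le t$, and again whenever this quantity returns to $t$ after reaching $2t$. Let $n_i$ be the number of entries. If (\ref{eq:two}) holds at some time, consider the later of the two most recent entries. At that moment the other index $j$ satisfies $|\phi_j-u_j|\le2t$. The entry times of one index, and the function $\phi_j$, do not depend on $u_j$. Therefore
\[
\Prob\{\text{(\ref{eq:two}) holds for some }s\}\lesssim t\,(\E n_1+\E n_2).
\]

To bound $\E n_i$, apply Lemma \ref{lem:steps} to the column polynomial with entries $(\phi_i-u_i)\det G_I$ and $t\det G_I$. Common factors may be divided out first, since by subharmonicity this only decreases $\E\psi(z_T)-\psi(z_0)$. Before the division, $\E\psi(z_T)\lesssim1$, because the entries of $G$ have bounded moments. Also
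\[
-\E\psi(z_0)\le-2\log t-2\E\log|\det G_I(z_0)|\lesssim\log(1/\delta),
\]
by (\ref{eq:ball}) applied to the term $\kappa\Gamma_I$. Hence $\E n_i\lesssim\log(1/\delta)$. The probability of (\ref{eq:near}) is thus $\lesssim\Lambda^{-1/8}\log(1/\delta)$, which is negligible. \hfill$\square$

\end{document}
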